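\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PTp}{\mathcal{P}_{\mathcal{T}^\perp}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Product Law for Constraints and Samples in the Completion of Generic Low-Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many entries of an $n\times n$ matrix of rank $r$ must be sampled when the exact values of some fixed linear functionals of the matrix are also known. The question comes from power system state estimation. Say that the constraints have degree $d$ if every $k$-dimensional space of row or column directions takes part in at least $dk$ independent constraints. We prove that, for every such system, $O((nr^2/d)\log n)$ uniformly random entries determine almost every matrix of rank $r$. No randomness, expansion or connectivity is required of the constraints. For $h$ evenly spread constraints and $m$ samples, the condition reads $hm\ge C(nr)^2\log n$. Suppose further that the constraints are balanced, that $d\ge r\,\mathrm{polylog}(n)$, and that the singular vectors are uniformly random. At bounded condition number, we then attain the same sample size up to logarithmic factors by solving $O(\log n)$ semidefinite programs. Nuclear norm minimization succeeds with $nr\sqrt{r/d}\,\mathrm{polylog}(n)$ samples at any condition number. Block-diagonal constraints show that both rates are sharp in the worst case, up to logarithmic factors.
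\end{abstract}

\section{Introduction}

The operator of a distribution grid measures only a small part of its state, but knows many linear relations among the state variables. Donti et al.\ \cite{donti} proposed to use both kinds of information by adding the relations to a low-rank matrix completion problem. Comden, Colombino, Bernstein and Liu \cite{comden} isolated the mathematical question: given a fixed set of linear equality constraints, how many random entries are still needed? They posed it for rank minimization and for its nuclear norm relaxation.

An $n\times n$ matrix of rank $r$ has about $2nr$ degrees of freedom, so it is tempting to expect that $h$ constraints save $h$ samples. This can be far from true, because constraints that are independent on all matrices may be highly redundant on low-rank ones. The bound of \cite{comden} is therefore stated in terms of the alignment between the constraints and the unknown matrix. It does not say what a constraint system is worth before the matrix is known.

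In this paper we give guarantees that depend on the constraints only through a degree $d$, which equals $h/n$ when they are evenly spread. The contribution has three parts.
\begin{enumerate}
\item For every constraint system of degree $d$, rank minimization recovers almost every rank-$r$ matrix from $O((nr^2/d)\log n)$ random entries. Constraints and samples thus combine through their \emph{product}.
\item For balanced constraints with $d\ge r\,\mathrm{polylog}(n)$, and well-conditioned matrices with random singular vectors, an efficient algorithm achieves this rate up to logarithmic factors.
\item For the same constraints and random singular vectors, the worst-case sample complexity of the nuclear norm program of \cite{comden} is $nr\sqrt{r/d}$, up to logarithmic factors.
\end{enumerate}
Without constraints, the nuclear norm is order-optimal \cite{hariri,yan}. Our results show that with constraints it can lose a polynomial factor to another efficient method.

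We treat square matrices and exact data. The constraint matrices are fixed first, and the right-hand sides are their values at a generic or random matrix. A matrix that must satisfy homogeneous equations, such as the feeder state in the case study of \cite{comden}, is not generic in this sense and is not covered.

\section{Motivational Example}\label{sec:example}

Let $d$ divide $n$, and suppose that the constraints reveal the $n/d$ diagonal $d\times d$ blocks of $M=UV^\top$. There are $h=nd$ constraints, far more than $2nr$ when $d$ is much larger than $r$. Nevertheless $M$ is not determined. In each block, the factors $(U_a,V_a)$ can be replaced by $(U_aT_a,V_aT_a^{-\top})$ for any invertible $T_a$. This leaves $r^2(n/d-1)$ free parameters, which is of order $(nr)^2/h$. We will show that no constraint system of degree $d$ leaves more, up to a constant.

The example also explains why the nuclear norm needs additional samples. It prefers factors with $U_a^\top U_a=V_a^\top V_a$ in every block. Random factors miss this identity by a relative error of about $\sqrt{r/d}$. The samples must do more than identify the $T_a$: they must also outweigh the gain from rebalancing the blocks. For $d=n/2$ and fixed $r$ this takes about $\sqrt n$ samples, although only $r^2$ parameters are missing. Section~\ref{sec:limits} gives the proof.

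\section{Problem Formulation}

\paragraph{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ for the entrywise norms. Operators between matrix spaces are normed with respect to $\|\cdot\|_F$. For $a=(i,j)$, let $e_a=e_ie_j^\top$. The symmetric dilation of $Y$ is
$\widetilde Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$.
We fix a confidence parameter $\beta\ge1$. Constants $C,c>0$ may depend on $\beta$, unless called absolute, and may change from line to line. The relation $a\lesssim b$ means $a\le Cb\log^c n$. A hypothesis $a\ll b$ means $Ca\log^c n\le b$ for sufficiently large $C$ and $c$.

\subsection{Constrained Matrix Completion and Sample Complexity}

Let $\Q\subset\R^{n\times n}$ be the span of the constraint matrices, with $h=\dim\Q$. The unknown matrix $M$ has rank $r$, where $1\le r<n$. The set $\Omega$ consists of $m$ positions drawn independently and uniformly, independently of $M$. A matrix $X$ is \emph{feasible} if
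\[
\langle A,X\rangle=\langle A,M\rangle\quad(A\in\Q),\qquad X_a=M_a\quad(a\in\Omega).
\]
We ask how large $m$ must be for $M$ to be the unique feasible matrix of least rank, or of least nuclear norm. A uniformly random set of $m$ distinct positions can simulate $m$ independent draws, so our upper bounds hold in that model too.

\subsection{Spread of the Constraints}

\begin{definition}
The space $\Q$ has \emph{degree} $d>0$ if, for every orthogonal projection $P$ on $\R^n$, both $\{PA:A\in\Q\}$ and $\{AP:A\in\Q\}$ have dimension at least $d\operatorname{rank}P$.
\end{definition}

Necessarily $d\le h/n\le n$. Let $(A_s)$ be an orthonormal basis of $\Q$. If $\sum_sA_sA_s^\top\succeq dI$ and $\sum_sA_s^\top A_s\succeq dI$, then $\Q$ has degree $d$. Indeed, the rank of the contraction $A\mapsto PA$ is at least its squared Hilbert--Schmidt norm. In particular, a set of known entries has degree $d$ if it contains at least $d$ entries of each row and column.

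We call $\Q$ \emph{evenly spread} if both sums equal $(h/n)I$. Examples are the entries of any regular bipartite graph, connected or not, and any set of distinct real Pauli coefficients.

Our first theorem needs only the degree. The two algorithmic theorems use the following assumptions.

\begin{assumption}[Balance]\label{as:bal}
For some $d\le n$, there are known matrices $A_s\in\Q$ such that, with $\eta=\sqrt{r/d}$,
\[
\Big\|\sum_sA_sA_s^\top-I\Big\|\le\eta,\qquad
\Big\|\sum_sA_s^\top A_s-I\Big\|\le\eta,\qquad
\sum_s\langle A_s,X\rangle^2\le\frac{\|X\|_F^2}{d}\ \text{ for all }X.
\]
\end{assumption}

An evenly spread space satisfies this with $d=h/n$, after its basis is divided by $\sqrt d$. The conditions depend only on the operator
\[
\Gamma X=n\sum_s\langle A_s,X\rangle A_s,
\]
so we may assume that there are at most $n^2$ matrices $A_s$. Note that $\|\Gamma\|\le n/d$, and that $\Gamma M$ can be computed from the constraint values.

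\begin{assumption}[Random orthogonal model \cite{candes}]\label{as:haar}
$M=U\Sigma V^\top$, where $U,V\in\R^{n\times r}$ are independent uniformly random matrices with orthonormal columns, and $\Sigma$ is a fixed positive diagonal matrix.
\end{assumption}

\section{Main Results on Sample Complexity}

\subsection{Degrees of Freedom Left by the Constraints}

For $U,V\in\R^{n\times r}$, let
\[
\T=\T(U,V)=\{X_1V^\top+UX_2^\top:X_1,X_2\in\R^{n\times r}\}.
\]
The first-order changes of $M$ that the constraints cannot detect form the space $\T\cap\Q^\perp$. The next lemma shows that this space is small, and that it cannot concentrate on a small set of entries.

\begin{lemma}\label{lem:dof}
Let $\Q$ have degree $d$, let $r\le n$, and let $\F$ be a subspace of $\Q^\perp$. For Lebesgue almost every $(U,V)$,
\[
\dim(\T\cap\F)\le C\,\frac{r^2}{dn}\,\dim\F,
\]
where $C$ is absolute.
\end{lemma}
See Appendix~\ref{app:dof} for the proof.

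\subsection{High-Probability Exact Completion}

\begin{theorem}[Product law]\label{thm:rank}
There is an absolute constant $C$ with the following property. Let $\Q$ have degree $d$, and let
\[
m\ge C\beta\,\frac{nr^2}{d}\log n.
\]
With probability at least $1-n^{-\beta}$ over $\Omega$, for almost every $(U,V)$ the matrix $M=UV^\top$ is the only feasible matrix of rank at most $r$. The same conclusion holds for some fixed set of at most $Cnr^2/d$ positions that depends only on $\Q$ and $r$.
\end{theorem}

\begin{theorem}[Efficient recovery]\label{thm:alg}
Let Assumptions~\ref{as:bal} and~\ref{as:haar} hold, with $\kappa^{-1}I\preceq\Sigma\preceq I$ and with $r,\kappa$ known. Suppose that
\[
d\gg\kappa^{20}r,\qquad m\gg\kappa^{10}\,\frac{nr^2}{d}.
\]
Then the algorithm of Section~\ref{sec:alg} returns $M$ with probability at least $1-n^{-\beta}$. It consists of $O(\log n)$ matrix factorizations and semidefinite programs, each of size polynomial in $n$.
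\end{theorem}

\begin{theorem}[Nuclear norm]\label{thm:nuc}
Let Assumptions~\ref{as:bal} and~\ref{as:haar} hold, and suppose that
\[
d\gg r,\qquad m\gg nr\sqrt{r/d}.
\]
With probability at least $1-n^{-\beta}$, $M$ is the unique feasible matrix of least nuclear norm.
\end{theorem}

\begin{remark}
For $h\gg nr$ evenly spread constraints, and bounded $\kappa$ in Theorem~\ref{thm:alg}, the first two theorems apply once $hm\gg(nr)^2$. The third applies once $hm^2\gg(nr)^3$. By Theorem~\ref{thm:lower}, neither condition can be weakened by more than logarithmic factors over this class. Particular systems, such as sufficiently many Gaussian constraints \cite{rfp}, need no samples at all.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rank}}

We first prove local identifiability at rank $r+1$, and then deduce global identifiability at rank $r$.

\begin{proof}
Let $\T^+$ denote the tangent space at rank $r+1$, and let $\rho=C(r+1)^2/(dn)$ with $C$ from Lemma~\ref{lem:dof}. For a set $\mathcal S$ of positions, let $\R^{\mathcal S}$ be the space of matrices supported on it. Each number $\dim(\T^+\cap\Q^\perp\cap\R^{\mathcal S})$ is almost everywhere constant, because it is determined by ranks of matrices with polynomial entries. Fix factors at which all these numbers take their generic values. By Lemma~\ref{lem:dof}, each is at most $\rho|\mathcal S|$.

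Consider the subspace of $\T^+\cap\Q^\perp$ that vanishes on the first $t$ samples. Let $k_t$ be its dimension and $\mathcal S_t$ the union of the supports of its elements. Then $k_t\le\rho|\mathcal S_t|$, and a sample in $\mathcal S_t$ lowers the dimension by one. Hence
\[
\E[k_{t+1}\mid\text{first $t$ samples}]\le k_t-\frac{k_t}{\rho n^2},
\qquad
\mathbb P(k_m>0)\le n^2e^{-m/(\rho n^2)}\le n^{-\beta}.
\]
If we instead choose each position in $\mathcal S_t$, then $k_0\le\rho n^2$ positions suffice. In either case, let $\mathcal A$ be the linear map that records the constraints and the samples, and let $\mathcal K=\ker\mathcal A$. We have $\T^+\cap\mathcal K=\{0\}$ almost everywhere.

Extend $\phi(U,V)=\mathcal A(UV^\top)$ to complex factors with $r$ columns, and let $\mathcal Z$ be the Zariski closure of its image. By generic smoothness, for almost every real $(U,V)$ the derivative of $\phi$ maps onto the Zariski tangent space of $\mathcal Z$ at $\phi(U,V)$. At any $(U',V')$ with the same image, the derivative maps into that tangent space. Thus every feasible $U'V'^\top$ satisfies
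\[
\T(U',V')\subset\T+\mathcal K .
\]
By Fubini's theorem, for almost every $(U,V)$ there are also vectors $u$ and $v\notin\operatorname{col}V$ such that $\T^+=\T([U\ u],[V\ v])$ meets $\mathcal K$ only in $0$.

Let $x$ be a column of $U'$. Then $xv^\top=Z+H$ with $Z\in\T$ and $H\in\mathcal K$. Both $xv^\top$ and $Z$ lie in $\T^+$, so $H=0$. Hence $xv^\top\in\T$, which forces $x\in\operatorname{col}U$. It follows that $U'V'^\top-M\in\T\cap\mathcal K=\{0\}$.
\end{proof}

\subsection{Lemmas for Theorems~\ref{thm:alg} and~\ref{thm:nuc}}

Write an element of $\R^{2n\times r}$ as a stacked pair $X=(X_1,X_2)$, and define
\[
\J_XX'=X_1X_2'^\top+X_1'X_2^\top,\qquad\text{so that}\qquad \J_X^*Z=\widetilde ZX.
\]
Under Assumption~\ref{as:haar}, set
\[
W=(U,V),\quad \J=\J_W,\quad E=UV^\top,\quad Y=\Gamma M,\quad \D=\PT(I-\Gamma)\PT,
\]
where $\PT$ is the orthogonal projection onto $\T$. We have $\PT\preceq\J\J^*\preceq2\PT$. In particular, each $Z\in\T$ equals $\J X$ for some $X$ with $\|X\|_F\le\|Z\|_F$. We use the norm
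\[
\N(X)=\max\Big\{\|X\|,\ \sqrt{n/r}\,\max_i\|e_i^\top X\|,\ \|\Gamma^{1/2}\J_X\|\Big\}.
\]
Directly from the definitions,
\begin{equation}\label{eq:N}
\N(X_1T_1,X_2T_2)\le2\N(X)\max_i\|T_i\|,\qquad
\|\J_X^*(I-\Gamma)\J_{X'}\|\le3\N(X)\N(X').
\end{equation}
Below, $\Xi,\Xi',\Xi''\in\R^{2n\times r}$ and $G\in\R^{n\times n}$ have independent $N(0,1/n)$ entries and are independent of everything else. We often use \emph{Gaussian comparison}: the mean of a convex function of a centered Gaussian vector increases with its covariance.

\begin{lemma}\label{lem:state}
Let Assumptions~\ref{as:bal} and~\ref{as:haar} hold, with $\eta\ll1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. There is a deterministic $\epsilon$, with $\eta\le\epsilon\lesssim\eta$, such that the following hold with probability at least $1-n^{-\beta-1}$.
\begin{enumerate}
\item[(a)] $\|M\|_\infty\lesssim\sqrt r/n$, $\ \N(W)\lesssim1$, and $\|\Gamma^{1/2}\J\|\le2$.
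\item[(b)] $\|Y\|\le1+\epsilon$, $\ \|Y\|_\infty\le\epsilon^2$, and every row and column of $Y$ has norm at most $\epsilon$.
\item[(c)] $\N(\widetilde YW-W\Sigma)\le\epsilon$ and $\E_\Xi\,\N(\widetilde Y\Xi)^2\le\epsilon^2$.
\item[(d)] $\|\D e_a\|_F\le\epsilon\sqrt{r/n}$ for all $a$, and $\|\D E\|_\infty\le\epsilon\sqrt r/n$.
\item[(e)] If $\Sigma=I$, then $\E_\Xi\,(\|Y+\sqrt\eta\,\Gamma\J\Xi\|-1)_+^2\le\epsilon^2$.
\item[(f)] Every orthogonal projection $P'=\operatorname{diag}(P_1',P_2')$, acting on $\R^{2n\times r}$ from the left, satisfies
\[
\|P'\J^*(I-\Gamma)\J\|\le2\kappa\big(\|P'\widetilde Y\|+\sqrt\epsilon\big).
\]
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:state} for the proof. Part (f) drives the algorithm. It says that the directions which the constraints may fail to correct can be read from the large singular values of the known matrix $Y$.

From now on we condition on this event. Split the samples into $O(\log n)$ batches of equal size $m_0$, and put $\omega=nr/m_0$. For a batch, let
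\[
\Rs Z=\frac{n^2}{m_0}\sum_{a\text{ in the batch}}Z_ae_a .
\]

\begin{lemma}\label{lem:bern}
Let $\|Z\|_\infty\le z\sqrt r/n$, and let $\B$ be a linear map into matrices of size polynomial in $n$, both independent of the batch. With probability at least $1-n^{-\beta-4}$,
\[
\|\B((\Rs-I)Z)\|\lesssim z\Big(\sqrt\omega\,\big(\E\|\B(G)\|^2\big)^{1/2}+\frac{\omega}{\sqrt r}\max_a\|\B(e_a)\|\Big).
\]
\end{lemma}
\begin{proof}
Apply the matrix Bernstein inequality \cite{tropp}. For the variance, use $\sum_a\B(e_a)\B(e_a)^\top=n\,\E\,\B(G)\B(G)^\top$ and the transposed identity.
\end{proof}

We will combine this with Chevet's bound
$(\E\|AGB\|^2)^{1/2}\le C(\|A\|_F\|B\|+\|A\|\|B\|_F)/\sqrt n$.

\begin{lemma}\label{lem:inj}
Let $\epsilon^2\omega\ll1$. With probability at least $1-n^{-\beta-1}$, every $H\in\Q^\perp$ that vanishes on a given batch satisfies $\|H\|_F\le9n^3\|\PTp H\|_F$.
\end{lemma}
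\begin{proof}
Let $\Pi$ project onto the eigenvectors of $\D$ with eigenvalue at least $1/2$. By (d), $\|\Pi e_a\|_F^2\le4\epsilon^2r/n$. So $\Pi\Rs\Pi$ is a sum of independent positive terms of norm at most $4\epsilon^2\omega$, and has mean $\Pi$. The matrix Chernoff bound \cite{tropp} gives $\Pi\Rs\Pi\succeq\Pi/2$.

Since $\Gamma H=0$, we have $(I-\D)\PT H=-\PT\Gamma\PTp H$. Therefore $\|H-\Pi H\|_F\le(2n+1)\|\PTp H\|_F$. Since $\Rs H=0$ and $\|\Rs\|\le n^2$, also $\|\Pi H\|_F\le2n^2\|H-\Pi H\|_F$. Adding the two bounds proves the claim.
\end{proof}

We also use the subgradient inequality \cite{candes}
\begin{equation}\label{eq:sub}
\|M+H\|_*\ge\|M\|_*+\langle E,H\rangle+\|\PTp H\|_* .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

Let $t=c\kappa^{-3}$ for a small constant $c$. Let $P$ be the spectral projection of $\widetilde Y^2$ for the interval $[t^2,\infty)$. The algorithm uses the samples on the range of $P$ and the constraints on its complement. Each occurrence of $\Rs$ below uses a new batch.

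\begin{enumerate}
\item Let $\hat W=(\hat U,\hat V)$ consist of the top $r$ left and right singular vectors of $Y(\Rs M)^\top Y$. Set to zero every row of norm above a level $\zeta\lesssim r/\sqrt n$ chosen below.
\item Orthonormalize each block of $\widetilde Y\,\widetilde{\Rs M}\,\hat W$ to obtain $W_0=(U_0,V_0)$. Put
\[
\hat K=U_0^\top YV_0,\qquad X^0=(U_0\hat K,V_0\hat K^\top),\qquad \mathcal C=\{X:\N(X-X^0)\le t\}.
\]
\item Define $\Psi(X)=X_1(U_0^\top X_1)^{-1}X_2^\top$. Starting from $X^0$, repeat $C\log n$ times
\[
X\leftarrow\operatorname{Proj}_{\mathcal C}\Big[\widetilde{\Psi(X)}W_0+(I-P)\widetilde{\Gamma H}W_0+P\,\widetilde{\Rs H}W_0\Big],\qquad H=M-\Psi(X).
\]
\item Let $\hat E$ be the rank-$r$ polar factor of $\Psi(X)$. Return the feasible $Z$ that minimizes $\|Z\|_*-\langle\hat E,Z\rangle$.
\end{enumerate}
Both $\Gamma H$ and $\Rs H$ can be computed from the data. The Frobenius projection onto $\mathcal C$ and the last step are semidefinite programs.

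\begin{proof}
Put $\theta=\sqrt\epsilon+\epsilon\sqrt\omega$. The hypotheses give $\theta\ll\kappa^{-5}$. By (b) and (f),
\begin{equation}\label{eq:P}
\|Pe_i\|\le\epsilon/t,\qquad \|(I-P)\J^*(I-\Gamma)\J\|\le4\kappa t.
\end{equation}

\emph{Step 1.} By (c), $YM^\top Y=(YV)\Sigma(Y^\top U)^\top$ is within $C\epsilon$ of $U\Sigma^3V^\top$. For $\B(Z)=YZ^\top Y$, part (b) and Chevet's bound give $\E\|\B(G)\|^2\le C\epsilon^2$ and $\|\B(e_a)\|\le\epsilon^2$. Lemma~\ref{lem:bern} then yields
\[
\|Y(\Rs M)^\top Y-U\Sigma^3V^\top\|\lesssim\theta.
\]
By Wedin's theorem, the singular values of $U^\top\hat U$ and $V^\top\hat V$ are at least $3/4$ before trimming. At most $r/\zeta^2$ rows of each block are trimmed. By (a), we can choose $\zeta\lesssim r/\sqrt n$ so that these rows of $U$, and of $V$, have Frobenius norm at most $1/4$. After trimming, the singular values lie in $[1/2,1]$.

\emph{Step 2.} By (c) and \eqref{eq:N}, $\widetilde Y\widetilde M\hat W$ is within $2\epsilon$ of $(U\Sigma^2U^\top\hat U,\,V\Sigma^2V^\top\hat V)$ in the norm $\N$. The covariance of $\widetilde G\hat W$ is at most twice that of $\Xi$, so $\E\,\N(\widetilde Y\widetilde G\hat W)^2\le2\epsilon^2$. By (b),
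\[
\N(\widetilde Y\widetilde e_a\hat W)\le C\zeta\big(\epsilon\sqrt{n/d}+\epsilon^2\sqrt{n/r}\big)\lesssim\epsilon^2\sqrt r .
\]
Apply Lemma~\ref{lem:bern} to each of the $2n+2$ seminorms that define $\N$. The sampling error is $\lesssim\theta$. Orthonormalization multiplies each block on the right by a matrix of norm at most $C\kappa^2$. Hence
\[
W_0=(UT_1,VT_2)+\delta,\qquad \N(\delta)\lesssim\kappa^2\theta,
\]
and the singular values of $T_1,T_2$ are within $\|\delta\|$ of $1$.

The target of the iteration is $X^\star=\widetilde MW_0=(MV_0,M^\top U_0)$. Both $\hat K$ and $K^\star=U_0^\top MV_0$ are within $C(\|\delta\|+\epsilon)$ of $T_1^\top\Sigma T_2$. Consequently
\[
U_0\hat K-MV_0=U(T_1\hat K-\Sigma V^\top V_0)+\delta_1\hat K,
\]
where the bracket has norm at most $C(\|\delta\|+\epsilon)$. The other block is analogous, so $\N(X^0-X^\star)\lesssim\kappa^2\theta$. Since $\theta\ll\kappa^{-5}$, we obtain
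\[
\N(\delta)\le t,\qquad X^\star\in\mathcal C,\qquad \sigma_{\min}(K^\star)\ge\frac3{4\kappa},\qquad \Psi(X^\star)=M.
\]

\emph{Step 3.} Let $X\in\mathcal C$, $\Delta=X^\star-X$ and $K=U_0^\top X_1$. Then $\N(\Delta)\le2t$ and $\|K^{-1}\|\le2\kappa$. We have
\[
H=\Big[\big(X_1^\star(K^\star)^{-1}-X_1K^{-1}\big)X_2^{\star\top}+X_1^\star K^{-1}\Delta_2^\top\Big]-\Delta_1K^{-1}\Delta_2^\top .
\]
The bracket lies in $\T$ and has Frobenius norm at most $C\kappa^2\|\Delta\|_F$. Thus
\begin{equation}\label{eq:H}
H=\J Z+\J_\Delta Z',\qquad \|Z\|_F+\|Z'\|_F+\|H\|_F\le C\kappa^2\|\Delta\|_F.
\end{equation}
Before projection, the new iterate differs from $X^\star$ by
\begin{equation}\label{eq:err}
(I-P)\J_{W_0}^*(\Gamma-I)H+P\J_{W_0}^*(\Rs-I)H .
\end{equation}
The operator $\J_{W_0}^*-\J_\delta^*$ is $\J^*$ followed by right multiplication of the two blocks by $T_2$ and $T_1$. This multiplication commutes with $P$. Insert \eqref{eq:H} into the first term of \eqref{eq:err}. The part containing $\J^*(\Gamma-I)\J$ is bounded by \eqref{eq:P}. Each of the other three parts contains $\delta$ or $\Delta$, and its operator has norm at most $Ct$ by \eqref{eq:N} and $\|\Gamma^{1/2}\J\|\le2$. So the first term has norm at most $C\kappa^3t\|\Delta\|_F$, which is at most $\|\Delta\|_F/4$ when $c$ is small.

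The second term of \eqref{eq:err} has conditional mean zero. By \eqref{eq:P} and $\N(W_0)\lesssim1$, its second moment is at most
\[
\frac{n^2}{m_0}\|H\|_F^2\max_a\|P\widetilde e_aW_0\|_F^2
\lesssim\omega\,\frac{\epsilon^2}{t^2}\,\kappa^4\|\Delta\|_F^2
\lesssim\theta^2\kappa^{10}\|\Delta\|_F^2,
\]
and hence at most $\|\Delta\|_F^2/16$. Projection onto $\mathcal C$ does not increase the distance to $X^\star$. Each iteration therefore divides $\E\|\Delta\|_F^2$ by at least $8$. By Markov's inequality, the final iterate satisfies $\|\Psi(X)-M\|_F\le n^{-6}$ with probability at least $1-n^{-\beta-1}$.

\emph{Step 4.} The function $x\mapsto\max(-1,\min(1,2\kappa x))$ maps $\widetilde M$ to $\widetilde E$, and the dilation of $\Psi(X)$ to that of $\hat E$. It is $2\kappa$-Lipschitz on symmetric matrices in Frobenius norm, and $\kappa\le n$. So $\|\hat E-E\|_F\le2n^{-5}$. For a feasible $M+H$ with $H\ne0$, \eqref{eq:sub} and Lemma~\ref{lem:inj} show that the objective exceeds its value at $M$ by at least
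\[
\|\PTp H\|_*-2n^{-5}\|H\|_F>0.
\]
A union bound over the events used completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nuc}}

We build a dual certificate by golfing \cite{gross}, with two changes. The constraints supply all but an $\epsilon$ fraction of the certificate, and they correct the sampling noise after each batch. Also, the remaining noise may be much larger than the margin $\epsilon$, so we measure it relative to the slack matrix of the initial certificate.

\begin{proof}
The certificate involves only $U$ and $V$, so we apply Lemma~\ref{lem:state} with $\Sigma=I$ and $Y=\Gamma E$. The hypotheses give $\epsilon\ll1$ and $\epsilon\omega\ll1$. Define
\[
Y_0=\frac{Y}{1+2\epsilon},\qquad Z_j=E-\PT Y_j,\qquad N_j=(\Rs_j-I)Z_{j-1},\qquad
Y_j=Y_{j-1}+\Rs_jZ_{j-1}-\Gamma\PT N_j .
\]
Then $Y_j\in\Q+\R^\Omega$, $\ Z_0=(2\epsilon E+\D E)/(1+2\epsilon)$, and $Z_j=-\D N_j$.

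Write $\|Z_j\|_\infty=z_j\sqrt r/n$. By (a) and (d), $z_0\lesssim\epsilon$, $\ \|\PT e_a\|_F\lesssim\sqrt{r/n}$, and $|\langle\D e_b,e_a\rangle|\lesssim\epsilon r/n$. Lemma~\ref{lem:bern}, applied to each functional $\langle\D e_b,\cdot\rangle$, gives $z_j\lesssim(\epsilon\sqrt\omega+\epsilon\omega)z_{j-1}$. Hence $z_j\le z_{j-1}/2$, and $\|Z_k\|_F\le n^{-5}$ for some $k=O(\log n)$.

Next, $\PTp Y_k=\PTp(Y_0+\Delta)$ with $\Delta=\sum_j(I-\Gamma\PT)N_j$. Set
\[
S=(1+2\epsilon)I-\widetilde Y\succeq\epsilon I,\qquad \|Z\|_S=\|S^{-1/2}\widetilde ZS^{-1/2}\|.
\]
Separating the eigenvalues of $\widetilde Y$ at $1/2$ gives $S^{-1}\preceq2I+4\widetilde Y^2/\epsilon$. By (b), the diagonal entries of $S^{-1}$ are therefore at most $3$. This gives $\|e_a\|_S\le6$ and, by Chevet's bound, $\E\|G\|_S^2\le C/\epsilon$.

We need the same two bounds for $\Gamma\PT$. By (a),
\[
\|\Gamma\PT e_a\|_F\le2\sqrt{n/d}\,\|\PT e_a\|_F\lesssim\eta,
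\]
so $\|\Gamma\PT e_a\|_S\lesssim1$. Put $f_\pm=(\|Y\pm\sqrt\eta\,\Gamma\J\Xi\|-1)_+$. Then
\[
\pm\sqrt\eta\,\widetilde{\Gamma\J\Xi}\preceq(1+f_\pm)I-\widetilde Y\preceq(1+f_\pm/\epsilon)S .
\]
By (e) and Gaussian comparison, $\E\|\Gamma\PT G\|_S^2\le\E\|\Gamma\J\Xi\|_S^2\le C/\eta$. Lemma~\ref{lem:bern} now gives
\[
\|\Delta\|_S\lesssim\sum_jz_{j-1}\big(\sqrt{\omega/\eta}+\omega\big)\lesssim\sqrt{\epsilon\omega}+\epsilon\omega,
\]
so $\|\Delta\|_S\le1/4$. It follows that
\[
I-\widetilde Y_0-\widetilde\Delta=\frac{S}{1+2\epsilon}-\widetilde\Delta\succeq\frac S4\succeq\frac\epsilon4I,
\]
and thus $\|\PTp Y_k\|\le1-\epsilon/4$.

Finally, let $M+H$ be feasible with $H\neq0$. Then $\langle Y_k,H\rangle=0$. By \eqref{eq:sub}, Lemma~\ref{lem:inj} and $\epsilon\ge n^{-1/2}$,
\[
\|M+H\|_*-\|M\|_*\ge\big(\epsilon/4-9n^{-2}\big)\|\PTp H\|_*>0. \qedhere
\]
\end{proof}

\section{Performance Limits}\label{sec:limits}

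The constraints of Section~\ref{sec:example} are evenly spread with $h=nd$. They show that both rates are sharp.

\begin{theorem}\label{thm:lower}
Let $d$ divide $n$, let $4r\le d\le n/2$, and let $\Q$ reveal the diagonal $d\times d$ blocks.
\begin{enumerate}
\item[(i)] For any fixed set of fewer than $r^2(n/d-1)$ positions, almost every rank-$r$ matrix shares its data with another rank-$r$ matrix.
\item[(ii)] Under Assumption~\ref{as:haar}, if $n$ is large and $m\ll nr\sqrt{r/d}$, then with probability at least $0.9$ the matrix $M$ does not minimize the nuclear norm among feasible matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On the manifold of rank-$r$ matrices, the derivative of the data map has rank at most $(n/d)\,r(2d-r)+m<r(2n-r)$. Its rank is locally constant almost everywhere. At such points the fibers have positive dimension.

(ii) Suppose that $M$ is a minimizer. Then some $\Lambda\in\Q+\R^\Omega$ satisfies $\Lambda V=U$, $\Lambda^\top U=V$ and $\|\Lambda\|\le1$. Let $J$ project onto the first $d$ coordinates, and put
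\[
\Lambda'=J\Lambda(I-J)+(I-J)\Lambda J.
\]
This matrix is supported on the $k$ sampled positions that join the first block to the others. With probability at least $0.99$, $k\le200md/n$. Note that $J\Lambda-\Lambda J=(2J-I)\Lambda'$.

\emph{These entries carry little mass.} We claim that $\|\Lambda'\|_1\lesssim k/\sqrt r$. If $r\le C\log n$, this follows from $\|\Lambda\|_\infty\le1$. Otherwise, with probability $1-o(1)$, every row contains at most $r/4$ samples. The corresponding submatrices of $V$ then all have smallest singular value at least $c\sqrt{r/n}$, again with probability $1-o(1)$. This follows by writing $V$ as the polar factor of a Gaussian matrix and using the singular value bounds of \cite{ds}. Hence
\[
\|\Lambda'V\|_F^2\ge c\,\frac rn\|\Lambda'\|_F^2 .
\]
The matrix $S=I-\widetilde\Lambda$ satisfies $SW=0$ and $S^2\preceq2S$. For $W_J=(JU,JV)$,
\[
SW_J=\big((J\Lambda-\Lambda J)V,\ (J\Lambda^\top-\Lambda^\top J)U\big),\qquad \langle W_J,SW_J\rangle=\langle\Lambda',E\rangle .
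\]
Therefore $\|\Lambda'V\|_F^2\le2\langle\Lambda',E\rangle\lesssim\|\Lambda'\|_1\sqrt r/n$. Together with $\|\Lambda'\|_1^2\le k\|\Lambda'\|_F^2$, this proves the claim.

\emph{They must carry the imbalance.} Let $\Theta=U^\top JU-V^\top JV$. Since $\Theta=U^\top(J\Lambda-\Lambda J)V$,
\begin{equation}\label{eq:flow}
\|\Theta\|_F^2\le\|\Lambda'\|_1\,\|U\Theta V^\top\|_\infty .
\end{equation}
With probability $1-o(1)$, the matrix $\Theta_U=U^\top JU-(d/n)I$ has norm $\lesssim\sqrt{rd}/n$, by Lemmas~\ref{lem:nck} and~\ref{lem:haar}. As $V$ is independent of $U$, the entries of $U\Theta_UV^\top$ are $\lesssim r\sqrt d/n^2$. The same argument applies to $V^\top JV$, so $\|U\Theta V^\top\|_\infty\lesssim r\sqrt d/n^2$.

Each entry of $U^\top JU$ has a density bounded by $Cn/\sqrt d$. A diagonal entry $s$ is a log-concave beta variable with variance of order $d/n^2$. Given one column of $U$, an off-diagonal entry involving that column is $\sqrt{s(1-s)}$ times a coordinate of a uniform point on the unit sphere of $\R^{n-1}$, and $\E(s(1-s))^{-1/2}\le C\sqrt{n/d}$. Condition on $V$ and apply Markov's inequality to the number of small entries of $\Theta$. With probability at least $0.99$, half of the entries exceed $c\sqrt d/n$ in absolute value.

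Now \eqref{eq:flow} gives $r^{3/2}\sqrt d\lesssim k$, and so $nr\sqrt{r/d}\lesssim m$. This contradicts the hypothesis.
\end{proof}

\section{Related Work}

The closest work is \cite{comden}. It allows any incoherent matrix that satisfies the constraints, and measures the part of $\T$ that $\Q$ leaves uncovered. Its sample bound is never below $2n\log n$, and is shown to reach that order when the uncovered fraction is $O(n^{-2})$. Our bounds require a generic or random matrix, but they can be evaluated from the constraints alone and can be polylogarithmic. Unconstrained completion was analyzed in \cite{candes,gross}, and its optimal order was recently established in \cite{hariri,yan}. Savings from special constraints are known for side information \cite{xu,chen} and for Hankel structure \cite{chenchi}. Exact recovery from deterministic expander patterns is studied in \cite{bj,bv}. We assume no spectral gap.

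The connection between completion and rigidity is due to Singer and Cucuringu \cite{sc}. The tangent space argument in Theorem~\ref{thm:rank} is Connelly's \cite{connelly}. Passing from local identifiability at rank $r+1$ to global identifiability at rank $r$ parallels results of Jord\'an \cite{jordan} and of Massarenti and Mella \cite{mm}. When the constraints are entries, the total count $O(nr^2/d)$ also follows from a random ordering of rows and columns, a device used by Vill\'anyi \cite{villanyi}. For general constraints we use a change of basis in the manner of operator and tensor scaling \cite{gurvits,bfgoww}, followed by a second moment computation.

The algorithm borrows spectral initialization and trimming from \cite{kmo}, projection onto a convex set of regular factors from \cite{cw}, and its last step from the rank-corrected estimator of \cite{mps}. The probabilistic estimates rest on the iterated noncommutative Khintchine inequality \cite{hp,blnv} and on the Gaussian inequality of Maurey and Pisier \cite{pisier}.

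\section{Conclusion}

Up to logarithmic factors, $h\gg nr$ evenly spread constraints reduce the worst-case number of samples for a generic matrix from $nr$ to $(nr)^2/h$. For well-conditioned random matrices this rate can be attained efficiently, whereas the worst-case rate of the nuclear norm is $(nr)^{3/2}/\sqrt h$.

Three directions remain open. The first is to remove the condition number from Theorem~\ref{thm:alg}. The second is to allow measurement errors. The third, which matters most for distribution networks, is to treat tall matrices that satisfy homogeneous constraints.

\appendix
\subsection{Proof of Lemma~\ref{lem:dof}}\label{app:dof}

We first convert the degree into a quantitative condition.

\begin{lemma}\label{lem:scale}
If $\Q$ has degree $d$, there are positive definite $L,R$ such that an orthonormal basis $(A_s)$ of $L^{1/2}\Q R^{1/2}$ satisfies
$\sum_sA_sA_s^\top\succeq\frac d3I$ and $\sum_sA_s^\top A_s\succeq\frac d3I$.
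\end{lemma}
\begin{proof}
Fix a basis $(B_s)$ of $\Q$, and let $g(L,R)$ be the Gram determinant of the matrices $L^{1/2}B_sR^{1/2}$. It is increasing in $L$ and in $R$. Write $L=O\operatorname{diag}(\lambda)O^\top$ with $\lambda_1\ge\dots\ge\lambda_n\ge1$. By the Cauchy--Binet formula,
\[
g(L,I)=\sum_{|\mathcal S|=h}\Delta_{\mathcal S}(O)^2\prod_{(i,j)\in\mathcal S}\lambda_i,
\]
where $\Delta_{\mathcal S}(O)$ is the minor formed by the entries in $\mathcal S$ of the matrices $O^\top B_s$. Call $\mathcal S$ admissible if, for every $k$, it has at least $dk$ positions in the first $k$ rows. For such a set, summation by parts shows that the product is at least $(\det L)^d$. By the degree condition, choosing independent positions greedily, row by row, gives an admissible set with nonzero minor. The largest admissible $\Delta_{\mathcal S}(O)^2$ is thus a positive continuous function on the compact orthogonal group. Hence $g(L,I)\ge c_\Q(\det L)^d$ for some $c_\Q>0$, and likewise for $R$.

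It follows that, on $\{L\succeq I,\ R\succeq I\}$,
\[
\log g(L,R)-\tfrac d3\log\det(LR)\ \ge\ \tfrac d6\log\det(LR)+\log c_\Q .
\]
So the left side attains its minimum. At a minimizer, replace $L$ by $L^{1/2}(I+txx^\top)L^{1/2}$, with $t\ge0$ and $\|x\|=1$. The derivative at $t=0$ is $\sum_s\|A_s^\top x\|^2-d/3$, and it must be nonnegative. The same argument applies to $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dof}]
The dimension is almost everywhere constant, so it suffices to bound it with positive probability when $U,V$ have independent $N(0,1/n)$ entries. Since $\E\PT\preceq(2r/n)I$, it is at most $(2r/n)\dim\F$. This settles the case $d<C_0r$, so assume $d\ge C_0r$ for a large absolute constant $C_0$. All constants in this proof are absolute.

The conclusion is invariant under invertible changes of basis on the two sides. We may therefore assume that $\Q$ itself has a basis $(A_s)$ as in Lemma~\ref{lem:scale}. Put $\Phi=\sum_sA_sA_s^\top$. For $Z$ with $\|Z\|_F=1$, define
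\[
C_s=A_s^\top\Phi^{-1}Z,\qquad Y_1=n\sum_s\tr(V^\top C_sV)\,A_s\in\Q .
\]
Then $\sum_sA_sC_s=Z$, $\ \sum_s\|C_s\|_F^2\le3/d$, and $\sum_s(\tr C_s)^2\le9/d^2$. Consequently
\[
\E\|Y_1^\top U\|_F^2=\frac rn\,\E\|Y_1\|_F^2\le\frac rn\sum_s\big(r^2(\tr C_s)^2+2r\|C_s\|_F^2\big)\le\frac{Cr^2}{dn}.
\]
Wick's formula gives
\[
Y_1V-ZV=r\sum_s(\tr C_s)A_sV+\Big(\sum_sA_sZ^\top\Phi^{-1}A_s\Big)V+n\sum_s{:}\tr(V^\top C_sV)A_sV{:},
\]
where the colons denote the component of Hermite degree three. The first term has second moment at most $9r^3/(d^2n)$. The last has second moment at most $6(r^2/n)\sum_s\|C_s\|_F^2\le18r^2/(dn)$. The map $Z\mapsto\sum_sA_sZ^\top\Phi^{-1}A_s$ has squared Hilbert--Schmidt norm $\tr\Phi^{-1}\le3n/d$. So the second moments of the middle term sum to at most $3r/d$ over any orthonormal family of matrices $Z$.

Define $Y_2\in\Q$ in the same way with rows and columns exchanged, and put $Z'=Z-Y_1-Y_2$. Summing over an orthonormal basis of $\F$,
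\[
\E\sum_Z\big(\|Z'V\|_F^2+\|Z'^\top U\|_F^2\big)\le C\Big(\frac{r^2}{dn}\dim\F+\frac rd\Big).
\]
Since $n\ge C_0r$, with positive probability this sum is at most twice its mean and the singular values of $U$ and $V$ are at least $1/2$ \cite{ds}. The matrices $Y_1,Y_2$ are orthogonal to $\F$. On this event,
\[
\dim(\T\cap\F)=\sum_Z\|\mathcal P_{\T\cap\F}Z'\|_F^2\le\sum_Z\|\PT Z'\|_F^2\le8C\Big(\frac{r^2}{dn}\dim\F+\frac rd\Big).
\]
Take $C_0\ge16C$, so that the last term contributes at most $1/2$. The dimension is an integer, so this term can be dropped at the cost of a factor $2$.
\end{proof}

\subsection{Polynomials in Random Frames}

For a nonnegative random variable $\xi$, write $\xi\prec b$ if $\|\xi\|_{L^q}\lesssim b$ whenever $q$ is a fixed multiple of $\log n$. By Markov's inequality, this gives $\xi\lesssim b$ outside an event of probability $n^{-K}$, for any fixed $K$. The relation is preserved by products, by maxima of polynomially many variables, and by conditional $L^2$ averages.

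A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into a left and a right group. We denote its spectral norm by $\|\cdot\|_{I|J}$. All index ranges below are polynomial in $n$. We use the following \emph{product rule}. If two tensors are contracted along one index, each flattening of the result has norm at most the product of the norms of the induced flattenings of the factors. Here the shared index goes on the right in one factor and on the left in the other, in either order. Indeed, the result is the product of these two matrices, each tensored with an identity.

\begin{lemma}[Iterated Khintchine inequality]\label{lem:nck}
Let $k\le4$, and let $g^1,\dots,g^k$ be independent standard Gaussian vectors. The matrix with entries $\sum_\mu\mathsf T_{xy\mu_1\dots\mu_k}g^1_{\mu_1}\cdots g^k_{\mu_k}$ has norm $\prec\sigma$, where $\sigma$ is the largest norm of a flattening of $\mathsf T$ with $x$ on the left and $y$ on the right. The same holds for the Wick products ${:}g_{\mu_1}\cdots g_{\mu_k}{:}$ of a single vector $g$.
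\end{lemma}

The bound in expectation is \cite[Theorem 2.4]{blnv}, and higher moments follow by hypercontractivity. For the last sentence, take $g=k^{-1/2}\sum_jg^j$ and apply Jensen's inequality to
${:}g_{\mu_1}\cdots g_{\mu_k}{:}=k^{k/2}\,\E[g^1_{\mu_1}\cdots g^k_{\mu_k}\mid g]$.

Lemma~\ref{lem:nck} loses logarithmic factors, whereas Lemma~\ref{lem:state}(b) needs the leading constant $1$. The next lemma moves the loss into a lower-order term.

\begin{lemma}\label{lem:sharp}
Let $\eta\le1$, and let $\mathsf M_{xy\mu\nu}$ be symmetric in $\mu,\nu$. Suppose that each flattening that isolates one index has norm at most $4\eta$, and that $\lambda=\|\mathsf M\|_{x\mu|y\nu}\le2$. Define
\[
X_{xy}=\tfrac12\sum_{\mu,\nu}\mathsf M_{xy\mu\nu}\,{:}g_\mu g_\nu{:},\qquad F_{x,(y,\nu)}=\sum_\mu\mathsf M_{xy\mu\nu}\,g_\mu .
\]
Then $\|XX^\top-FF^\top\|\prec\eta$ and $(\|F\|^2-\lambda^2)_+\prec\eta$.
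\end{lemma}
\begin{proof}
By Wick's formula,
\[
(XX^\top-FF^\top)_{xx'}=\tfrac14\sum\mathsf M_{xy\mu\nu}\mathsf M_{x'y\mu'\nu'}\,{:}g_\mu g_\nu g_{\mu'}g_{\nu'}{:}\;-\;\tfrac12\sum\mathsf M_{xy\mu\nu}\mathsf M_{x'y\mu\nu}.
\]
The constant term has norm at most $8\eta^2$. Consider a flattening of the quartic term with $x$ on the left and $x'$ on the right. Suppose first that $\mu,\nu$ are on the same side, or that $\mu',\nu'$ are. Put $y$ on the right in the first factor and on the left in the second. One factor then isolates an index, and the other has norm at most $4$. If instead both pairs are split, put $y$ on the left in the first factor and on the right in the second. Then both factors isolate an index. In all cases the norm is at most $16\eta$, and Lemma~\ref{lem:nck} applies.

Next, $\|\E F^\top F\|=\lambda^2$. The matrix $F^\top F-\E F^\top F$ has entries $\sum\mathsf M_{xy\mu\nu}\mathsf M_{xy'\mu'\nu'}\,{:}g_\mu g_{\mu'}{:}$, with $(y,\nu)$ on the left and $(y',\nu')$ on the right. If $\mu$ is on the left or $\mu'$ is on the right, put $x$ on the right in the first factor. Otherwise put it on the left. The bound is again $16\eta$.
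\end{proof}

To pass from Gaussian matrices to orthonormal frames, realize $W$ through the polar decompositions
\[
W^g=g/\sqrt n=(U\Lambda_1,V\Lambda_2),
\]
where $g\in\R^{2n\times r}$ is standard Gaussian. The positive matrices $\Lambda_i$ are independent of $W$. They satisfy $\|\Lambda_i-I\|\prec\sqrt{r/n}$ \cite{ds}. For $r,q\le n/4$, the $L^q$ norm of $\|\Lambda_i^{-1}\|$ is at most $C$ \cite[Proposition 10.4]{hmt}.

\begin{lemma}\label{lem:haar}
Let $r\le n/4$ and $1\le q\le n/4$. Every polynomial map $f$ from $\R^{2n\times r}$ to a normed space satisfies
\[
\|f(W)-\E f(W)\|_{L^q}\le C\|f'(W)\Xi\|_{L^q}.
\]
In particular, for linear $f_1$, bilinear $f_2$ and trilinear $f_3$, the $L^q$ norms of
\[
f_1(W),\qquad f_2(W,W)-\E f_2(W,W),\qquad f_3(W,W,W)-\mathcal LW
\]
are at most $C$ times those of $f_1(\Xi)$, $f_2(\Xi,\Xi')$ and $f_3(\Xi,\Xi',\Xi'')$, respectively. Here
$\mathcal LX=\E[f_3(X,W,W)+f_3(W,X,W)+f_3(W,W,X)]$.
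\end{lemma}
\begin{proof}
The Maurey--Pisier inequality \cite{pisier} is the first statement with $W^g$ in place of $W$ and constant $\pi/2$. Apply it to the composition of $f$ with the polar map. Its proof integrates along a rotation between two Gaussian matrices, and this path almost surely avoids the rank-deficient matrices. The derivative of the polar map has norm at most $\max_i\|\Lambda_i^{-1}\|$. Gaussian comparison and independence now give the first statement. The others follow by applying it once, twice or three times, since at each stage the function is centered in $W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:state}}\label{app:state}

\begin{proof}
We prove the bounds in the sense of $\prec$. At the end we take $\epsilon=C\eta\log^cn$ with $C,c$ large enough for all of them. Recall that $\sqrt{r/n}\le\eta$. Let $u_i^\top,v_j^\top$ be the rows of $U,V$, and let $\G=\J^*\Gamma\J$.

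\emph{The coefficient tensors.} Put $\tau_{ijkl}=\sum_s(\widetilde A_s)_{ij}(\widetilde A_s)_{kl}$ and $\Phi=\sum_s\widetilde A_s^2$. Then $\|\Phi-I\|\le\eta$, and
\[
\|\tau\|_{ij|kl}\le2/d,\qquad \|\tau\|_{ik|jl}=\|\tau\|_{il|jk}\le1+\eta,\qquad \|\tau\|_{i|jkl}\le2/\sqrt d .
\]
The first bound is the last condition of Assumption~\ref{as:bal}. The second is the operator Cauchy--Schwarz inequality $\|\sum_s\widetilde A_s\otimes\widetilde A_s\|\le\|\Phi\|$. The third follows from $\|\sum_s\widetilde A_sx\otimes\widetilde A_s\|_F^2\le(2/d)\,x^\top\Phi x$. Define
\[
\mathsf A_{ij(k,a)(l,b)}=\tau_{ijkl}\delta_{ab},\qquad
\mathsf B_{(i,a)(j,a')(k,b)(l,b')}=\tau_{ijkl}\delta_{aa'}\delta_{bb'} .
\]
A Kronecker delta contributes a factor $\sqrt r$ to a flattening if its two indices are on the same side, and a factor $1$ otherwise. Hence, for both $\mathsf A$ and $\mathsf B$:
\begin{itemize}
\item a flattening that isolates one index has norm at most $2\eta$;
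\item the flattening $12|34$ has norm at most $2\eta^2$;
\item the flattenings $13|24$ and $14|23$ have norm at most $1+\eta$.
\end{itemize}
In terms of the standard Gaussian variables $\sqrt n\,\Xi$ and $\sqrt n\,\Xi'$, the dilation of $\Gamma\J_\Xi\Xi'$ has coefficient tensor $\mathsf A_{ij\mu\nu}$, and $\J_\Xi^*\Gamma\J_{\Xi'}$ has coefficient tensor $\mathsf B_{x\mu y\nu}$. Moreover $\E Y=0$, and $\E\G$ is left multiplication by $\Phi$.

\emph{Bounds up to logarithms.} First let $\Sigma=I$. Lemmas~\ref{lem:nck} and~\ref{lem:haar} give
\[
\|Y\|\prec1,\qquad \|\Gamma\J\Xi\|\prec1,\qquad \|\G\|\prec1,\qquad \|M\|_\infty\prec\sqrt r/n.
\]
The slice of $\mathsf A$ with $i$ fixed has Frobenius norm at most $2\eta$. The slice with $i,j$ fixed has Frobenius norm at most $2\eta^2$. So the rows and columns of $Y$ have norm $\prec\eta$, and $\|Y\|_\infty\prec\eta^2$.

The norm $\N$ is a maximum of $2n+2$ seminorms $\|\B(X)\|$ with $\B$ linear. For each of them, both flattenings in Lemma~\ref{lem:nck} have norm at most $C\sqrt n$. This is immediate for $X$ and for its rescaled rows. For $\Gamma^{1/2}\J_X$, the tensor is $\sqrt n(\widetilde A_s)_{ij}\delta_{ab}$, and the two norms are at most $\sqrt{2n}$ and $\eta\sqrt{2n}$. Hence $\N(\Xi)\prec1$ and $\N(W)\prec1$.

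Now let
\[
f_3(X,X',X'')=n\sum_s\langle X,\widetilde A_sX'\rangle\widetilde A_sX''.
\]
The coefficient tensor of $\B(f_3(\Xi,\Xi',\Xi''))$ is the contraction of $\B/\sqrt n$ with $\mathsf B$. Wherever the three Gaussian indices are placed, the shared index can be placed so that the flattening of $\mathsf B$ isolates one index. Thus $\N(f_3(\Xi,\Xi',\Xi''))\prec\eta$. We have $2\widetilde YW=f_3(W,W,W)$ and $2\widetilde Y\Xi=f_3(W,W,\Xi)$. Also $\mathcal L=2\Phi$, because $\tr\widetilde A_s=0$. Lemma~\ref{lem:haar} gives
\[
\N(\widetilde YW-\Phi W)\prec\eta,\qquad \N(\widetilde Y\Xi)\prec\eta.
\]
Together with Gaussian comparison, it also gives $\N((\Phi-I)W)\prec\eta$. This proves (c) for $\Sigma=I$.

An $r\times r$ matrix of norm at most one is an average of orthogonal matrices $O$. Both $(UO,V)$ and $(U,VO)$ have the law of $W$. By convexity, treating the two blocks in (c) separately, all the bounds so far extend to general $\Sigma$. For the same reason, $\|\Gamma(UKV^\top)\|\prec\|K\|$ for every fixed $K$.

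\emph{Parts (a) and (b).} Let $Y^g=\Gamma(U\Lambda_1\Sigma\Lambda_2V^\top)$ and $\G^g=\J_{W^g}^*\Gamma\J_{W^g}$. Conditioning on $\Lambda_1,\Lambda_2$ in the preceding bounds, and using $\J_{W^g}X=\J(X_1\Lambda_2,X_2\Lambda_1)$, we get
\begin{equation}\label{eq:transfer}
\|Y-Y^g\|\prec\eta,\qquad \|\G-\G^g\|\prec\eta,\qquad \|\Gamma(\J-\J_{W^g})\Xi\|\prec\eta .
\end{equation}
Lemma~\ref{lem:sharp} applies to $\widetilde Y^g$, with tensor $\tau_{ijkl}\Sigma_{ab}$ and $\lambda\le1+\eta$. It also applies to $\G^g-\Phi$, with tensor $\mathsf B_{x\mu y\nu}+\mathsf B_{x\nu y\mu}$ and $\lambda\le1+3\eta$. Hence $(\|Y^g\|-1)_+\prec\eta$ and $(\|\G^g\|-2)_+\prec\eta$. With \eqref{eq:transfer}, this completes (a) and (b).

\emph{Part (e).} Write $Y(X)=\frac12\Gamma\J_XX$. Then
\[
Y^g+\sqrt\eta\,\Gamma\J_{W^g}\Xi=Y(W^g+\sqrt\eta\,\Xi)-\eta Y(\Xi).
\]
The first term on the right has the law of $(1+\eta)Y^g$, and the second has norm $\prec\eta$. Now use \eqref{eq:transfer}.

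\emph{Part (f).} Let $(F_0)_{i,(j,k,a)}=\sum_l\tau_{ijkl}g_{la}$. The matrix $F$ that Lemma~\ref{lem:sharp} associates with $\widetilde Y^g$ is $F_0$ with its columns multiplied by the numbers $\Sigma_{aa}\ge1/\kappa$. The matrix associated with $\G^g-\Phi$ has two terms. The term from $\mathsf B_{x\mu y\nu}$ has norm $\prec\eta$ by Lemma~\ref{lem:nck}. The term from $\mathsf B_{x\nu y\mu}$ equals $F_0\otimes I_r$, up to the order of the columns. On the event that all these errors are at most $\epsilon_0\lesssim\eta$, every $P'$ therefore satisfies
\[
\|P'(\G-I)\|\le\|P'F_0\|+C\sqrt{\epsilon_0}\le\kappa\|P'\widetilde Y\|+C\kappa\sqrt{\epsilon_0}.
\]
Furthermore,
\begin{equation}\label{eq:JJ}
(\J^*\J-I)X=(UX_2^\top V,\ VX_1^\top U).
\end{equation}
By (c), $\|P_1'U\|$ and $\|P_2'V\|$ are at most $\kappa(\|P'\widetilde Y\|+\epsilon_0)$. Adding the two bounds proves (f).

\emph{Part (d).} Restrict $\G-\Phi$ to inputs supported on one row, which fixes the first component of $y$ in $\mathsf B_{x\mu y\nu}$. The only flattening not already bounded by $2\eta$ is $x\nu|y\mu$. It splits both deltas, so its norm is at most the Frobenius norm of a slice of $\tau$, which is at most $2/\sqrt d$. Together with \eqref{eq:JJ}, this shows that $\J^*(I-\Gamma)\J$ has norm $\prec\eta$ on such inputs.

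For $a=(i,j)$, we have $\PT e_a=\J\J^*e_a-Uu_iv_j^\top V^\top$. The matrix $\J^*e_a$ has two nonzero rows, each of norm $\prec\sqrt{r/n}$. The second term has norm $\prec r/n$, and $\|\D\|\prec1$. Hence $\|\D e_a\|_F\prec\eta\sqrt{r/n}$.

Finally, let $Z=(I-\Gamma)E$ and
\[
f(W)=(\D E)_{ij}=e_i^\top\big[Z-(I-UU^\top)Z(I-VV^\top)\big]e_j .
\]
This polynomial is odd in $U$, so it has mean zero. Its derivative in the direction $\Xi$ is
\[
\langle\D e_a,\J\Xi\rangle+e_i^\top(\Xi_1U^\top+U\Xi_1^\top)Z(I-VV^\top)e_j+e_i^\top(I-UU^\top)Z(\Xi_2V^\top+V\Xi_2^\top)e_j .
\]
Parts (b) and (c) for $\Sigma=I$ give
\[
\|Ze_j\|\prec\eta,\qquad \|ZV\|\prec\eta,\qquad \|U^\top Ze_j\|\prec\eta\sqrt{r/n},
\]
and the transposed bounds. So the derivative is a linear form in $\Xi$ whose coefficient vector has norm $\prec\eta\sqrt{r/n}$. Lemma~\ref{lem:haar} yields $|f(W)|\prec\eta\sqrt r/n$, which completes (d).
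\end{proof}

\end{document}
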